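# BOOTSTRAPPING THE EMPIRICAL PROCESS OF A GEOMETRICALLY ERGODIC HIDDEN MARKOV SEQUENCE WITH NEARLY ROOT-$n$ ACCURACY

Claude

*Autonomous unpublished manuscript*

We consider stationary $p$-dimensional observations with continuous marginals which are an unknown function of an unobserved, geometrically $\beta$-mixing Markov chain. We construct a Gaussian multiplier bootstrap whose conditional law is almost surely within $O(n^{-1/2}\log^c n)$ of the law of the empirical process, in the Prokhorov distance for the sup-norm. Apart from the logarithm, no method does better, even for i.i.d. data. No smoothness or nondegeneracy of the covariance is assumed, and no block length has to be chosen. The covariance of the multipliers solves a finite-dimensional minimization problem, for which we give no efficient algorithm.

Applications are confidence bands for the distribution function and Fréchet-differentiable functionals with a quadratic remainder.

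*Key words and phrases.* Bootstrap, block length, empirical process, long-run covariance, minimax rate, strong approximation.

## 1. Introduction.

The blockwise bootstrap of Künsch (1989) estimates sampling distributions for a time series without a model. Bühlmann (1994) proved that it is almost surely valid for the empirical process of strong-mixing random vectors, so that one resampling scheme serves all smooth functionals. The case $p=1$ was treated by Naik-Nimbalkar and Rajarshi (1994). Further consistency results are due to Radulović (1996), Peligrad (1998) and, for correlated multipliers, Bücher and Kojadinovic (2016).

Blocking has two costs. A block length must be chosen, which is the problem raised at the end of Bühlmann's paper [see Nordman and Lahiri (2014) for later work]. Moreover, accuracy is lost even with the best choice. The variance of a single coordinate of the process is in general estimated with error $n^{-1/3}$ [Künsch (1989), Nordman (2009)]. Tapered blocks and dependent multipliers improve this to $n^{-2/5}$ [Paparoditis and Politis (2001), Shao (2010)]. For i.i.d. real observations, in contrast, the whole bootstrapped process can be approximated with error $n^{-1/2}\log n$ [Csörgő, Horváth and Kokoszka (2000); see Cattaneo, Masini and Underwood (2026) for bootstrap couplings over more general classes]. Härdle, Horowitz and Kreiss (2003) discuss the gap between the two situations.

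Faster methods are known in more special settings. They use linearity of the process [Bühlmann (1997)], or an observed Markov chain with a known atom or a smooth transition density [Horowitz (2003), Bertail and Clémençon (2006)]. Flat-top lag windows estimate a long-run covariance matrix of fixed size at nearly the rate $n^{-1/2}$ [Politis and Romano (1995), Politis (2011)].

We show that the law of the entire empirical process can be bootstrapped with error $n^{-1/2}\log^c n$, in any fixed dimension. We assume that the marginals are continuous and that the data are some function of a geometrically $\beta$-mixing Markov chain. The chain, its state space and the function are unknown.

There are two obstacles. First, the process must be resolved down to cells of probability $1/n$, so the relevant covariance matrix has at least as many rows as there are observations. Second, this matrix may be degenerate. For the vectorized observations $\mathbf X_i=(Z_i,Z_{i+1})$ which motivate Bühlmann (1994), the two marginal empirical processes differ by at most $n^{-1/2}$. A variance error $\varepsilon$ in such a direction causes a path error $\varepsilon^{1/2}$. Hence even a root-$n$ consistent covariance estimate may give only $n^{-1/4}$.

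Nearly degenerate directions need long tapered blocks, the others need short blocks, and we do not know which are which. We therefore fit one covariance matrix to all block lengths simultaneously, somewhat in the spirit of Lepski (1990). The proof rests on a count: among about $s$ relevant directions, fewer than $s/L$ need blocks more than $L$ times the minimal length. This offsets the $L$-fold variance of such blocks.

## 2. Preliminaries and result.

Let $\mathcal M(p,\kappa)$ be the class of sequences $\mathbf X_i=g(\xi_i)\in\mathbb R^p$ with continuous one-dimensional marginals, where $g$ is measurable and $\{\xi_i\}$ is a stationary Markov chain on a standard Borel space, with marginal law $\mu$ and

$$\beta(k)=E\big\|P[\xi_k\in\cdot\mid\xi_0]-\mu\big\|_{TV}\le\kappa e^{-k/\kappa}.$$

Every aperiodic, geometrically ergodic chain satisfies this bound for some $\kappa$ [Nummelin and Tuominen (1982)]. So do the autoregressions in Theorem 2 of Bühlmann (1994) [Mokkadem (1988)]. Vectorization preserves the assumption. It is stronger than geometric $\beta$-mixing of $\{\mathbf X_i\}$ alone.

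Let $F$ be the distribution function of $\mathbf X_i$, let $F_n$ be its empirical version and let $W_n=n^{1/2}(F_n-F)$. For two laws of right-continuous processes, $\rho$ denotes the infimum of all $\delta$ for which some coupling satisfies $P[\|Z-\tilde Z\|_\infty>\delta]\le\delta$. This is the coupling form of the Prokhorov distance. A star indicates conditioning on the data.

We write $|x|$ and $|x|_\infty$ for the Euclidean and the maximum norm. For matrices, $\|B\|$ is the operator norm, $\|B\|_{HS}$ the Hilbert–Schmidt norm, $B'$ the transpose and $\preceq$ the semidefinite order. If $B$ has singular values $\sigma_1\ge\sigma_2\ge\cdots$, put

$$\|B\|_{(r)}=\Big(\sum_{j\le r}\sigma_j^2\Big)^{1/2},\qquad \psi_r(B)=\min_{B_1}\big\{(\operatorname{rank}B_1)^{1/2}+\|B-B_1\|_{(r)}\big\}.$$

The norm $\|B\|_{(r)}$ is the supremum of $\operatorname{tr}K'B$ over all $K$ with rank at most $r$ and $\|K\|_{HS}\le1$. By Weyl's inequalities, $\psi_r(B)=\min_{j\ge0}\{j^{1/2}+(\sigma_{j+1}^2+\dots+\sigma_{j+r}^2)^{1/2}\}$. Thus $\psi_r$ is continuous and subadditive, and

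$$\psi_r(RBS)\le\max(1,\|R\|\,\|S\|)\,\psi_r(B),\qquad \psi_r(B)=\|B\|_{(r)}\ \text{ if }\|B\|\le1. \tag{1}$$

We now define the bootstrap for large $n$. Put $N=\lfloor n/5\rfloor$, $m=\lceil\log^2n\rceil$ and $J=\lfloor\log_2n\rfloor$.

*Step 1 (boxes).* In each coordinate, the values of $\mathbf X_1,\dots,\mathbf X_N$ cut the line into right-closed *cells*. Add empty cells so that there are $2^J$. A dyadic group is the union of the cells numbered $k2^j+1,\dots,(k+1)2^j$, and a *box* is a product of $p$ dyadic groups. Counted with multiplicity, there are $d=(2^{J+1}-1)^p\ge n$ boxes.

Every point lies in $\nu=(J+1)^p$ boxes, and every lower orthant with its corner on the grid is a disjoint union of at most $\nu$ boxes. This factorization is standard in discrepancy theory. Let $\varphi(\mathbf x)\in\mathbb R^d$ be the vector of box indicators divided by $\nu$, which is a probability vector. Set

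$$Y_i=2^{-1/2}\{\varphi(\mathbf X_{2N+i})-\varphi(\mathbf X_{4N+i})\},\qquad \hat Q=N^{-1}\sum_{i=1}^NY_iY_i'.$$

Let $\hat\Sigma$ be the diagonal matrix formed from the average of these $2N$ values of $\varphi$. Then $|Y_i|\le1$, $\operatorname{tr}\hat\Sigma=1$ and, by Jensen's inequality, $\hat Q\preceq2\hat\Sigma$.

*Step 2 (nested blocks).* For a power of two $L\le n^{1/2}$, let $l=mL$ and $k=\lfloor N/(8l)\rfloor$. With the tapers

$$f_i=(1-|i-3l|/l)_+,\qquad \tilde f_i=\min\{1,(3-|i-3l|/l)_+\},$$

define the flat-top estimate

$$\hat\Gamma_L=(kl)^{-1}\sum_{j=0}^{k-1}\Big(\sum_if_iY_{8lj+i}\Big)\Big(\sum_i\tilde f_iY_{8lj+i}\Big)'.$$

*Step 3 (fitting).* Call $(s,L)$ *admissible* if both are powers of two with $1\le L\le s$ and $Ls\le n$. Let $\mathcal A_s$ be the set of diagonal matrices $\Lambda\succeq I/n$ with $\operatorname{tr}\Lambda^{-1}\le s^2$. For $H\succeq0$ write $A=H+L^{-2}\hat\Sigma+\Lambda$ and

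$$\mathcal D(H)=\max_{(s,L)\text{ admissible}}\ \sup_{\Lambda\in\mathcal A_s}\ s^{-1}\psi_{s/L}\big(A^{-1/2}(\hat\Gamma_L-H)A^{-1/2}\big).$$

Let $\hat\Gamma$ minimize this lower semicontinuous function over the compact set

$$\mathcal C=\{H\succeq0:\ \operatorname{tr}H\le m,\ H\preceq m^4(\hat Q+I/N)\}.$$

The problem depends on the data only through their ranks, so the choice can be made measurable.

*Step 4 (multipliers).* Draw $G^*\sim\mathcal N(0,\hat\Gamma)$, put $w_i=N^{-1/2}Y_i'(\hat Q+I/N)^{-1}G^*$ and define

$$W_n^*(\mathbf t)=(2N)^{-1/2}\sum_{i=1}^Nw_i\big(1_{[\mathbf X_{2N+i}\le\mathbf t]}-1_{[\mathbf X_{4N+i}\le\mathbf t]}\big).$$

**THEOREM 1.** *There are $c=c(p)$ and $n_0=n_0(p,\kappa)$ such that the following holds for all $n\ge n_0$ and all sequences in $\mathcal M(p,\kappa)$. Outside an event of probability at most $n^{-2}$, the conditional law of $W_n^*$ and the law of $W_n$ have a coupling $(Z^*,Z)$ with*

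$$P\big[\|Z^*-Z\|_\infty>n^{-1/2}\log^cn\big]\le n^{-2}.$$

*In particular, $\rho(\mathcal L^*(W_n^*),\mathcal L(W_n))=O(n^{-1/2}\log^cn)$ almost surely.*

The power of $n$ is optimal.

**PROPOSITION 1.** *Let $n\ge16$. For every estimate $\hat{\mathcal L}$ of $\mathcal L(W_n)$ there is an i.i.d. sequence with continuous marginals for which $P[\rho(\hat{\mathcal L},\mathcal L(W_n))\ge n^{-1/2}/2]\ge1/5$.*

PROOF. Let $P_0$ be uniform on $[0,1]^p$. Let $P_1$ be the mixture of $P_0$ and the uniform law on $[2,3]^p$ with weights $1-1/n$ and $1/n$. Under $P_0$ we have $W_n(\mathbf 1)=0$. Under $P_1$ we have $W_n(\mathbf 1)=n^{-1/2}$ with probability $(1-1/n)^n\ge1/4$. So the two laws of $W_n$ are at distance at least $n^{-1/2}$. Since $P_1^n\ge P_0^n/4$, an event with $P_0^n$-probability above $4/5$ has $P_1^n$-probability above $1/5$. Apply this to the event that the estimate is at distance less than $n^{-1/2}/2$ from the first law. □

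REMARK. Theorem 1 identifies the attainable accuracy. We have not optimized $c$, and we do not claim that Step 3 can be carried out in polynomial time.

Theorem 1 is proved in Sections 3–5, with the following conventions.

- We write $x\lesssim y$ if $x\le y\log^cn$ for $n\ge n_0(p,\kappa)$, with $c=c(p)$. For matrices this refers to the order $\preceq$.
- A quantity is *negligible* if it is $O(n^{-q})$ for every $q$, uniformly over the class.
- An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

If the chain is observed on at most $n$ time intervals at mutual distances at least $m$, the joint law is within $n\beta(m)$ of the product law in total variation. This is negligible, so such pieces may be treated as independent in w.o.p. statements.

In particular we treat the first, third and fifth segments of length $N$ as independent, and we condition on the first. Then $\varphi$ is fixed. Let

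$$\Gamma=\sum_{k\in\mathbb Z}\operatorname{Cov}\big(\varphi(\mathbf X_0),\varphi(\mathbf X_k)\big).$$

This is also the long-run covariance of the centered sequence $\{Y_i\}$. For $k\ne0$, the norm and the trace of the $k$th term are $O(\beta(|k|))$.

## 3. Gaussian approximation.

All matrices below have at most $d$ rows and columns.

**LEMMA 1.** (a) *Let $B_t$ be independent centered random matrices with $\|B_t\|\le R$, and suppose that $\|\sum EB_tB_t'\|$ and $\|\sum EB_t'B_t\|$ are at most $v$. Then*

$$P\Big[\Big\|\sum B_t\Big\|>x\Big]\le2d\exp\{-x^2/(2v+2Rx/3)\}.$$

*Hence $\|\sum B_t\|\lesssim v^{1/2}+R$, both w.o.p. and in expectation.*

(b) *Let $V_t$ be finitely many independent variables, and let $h=(h_t)$ range over a countable, uniformly bounded family of functions. Put $Z=\sup_h\sum h_t(V_t)$ and $\mathcal V=\sup_h\sum h_t(V_t)^2$. Then, with absolute constants,*

$$P\big[Z>EZ+\mathrm{const.}\{z(\mathcal V+E\mathcal V)\}^{1/2}\big]\le\mathrm{const.}\,e^{-z},\qquad z>0.$$

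PROOF. Part (a) is Theorem 1.6 of Tropp (2012). Part (b) follows from Panchenko (2003) [see also Boucheron, Lugosi and Massart (2013), Chapter 12]. The variance factor there is $E[\sup_h\sum(h_t(V_t)-h_t(\bar V_t))^2\mid V]$ for an independent copy $\bar V$, and this is at most $2\mathcal V+2E\mathcal V$. □

**LEMMA 2.** *Let $\hat H$ be a sum of at most $n$ random matrices $0\preceq P_j\preceq I$ which are independent or 1-dependent, and let $H=E\hat H$. Then $\|\hat H^{1/2}-H^{1/2}\|\lesssim1$ w.o.p.*

PROOF. Apply Lemma 1(a) to the even and the odd terms, with $v$ and $R$ at most $u^{-2}$. For some $\lambda\lesssim1$ we get, w.o.p.,

$$\big\|(H+u^2I)^{-1/2}(\hat H-H)(H+u^2I)^{-1/2}\big\|\le\lambda/u,\qquad1\le u\le n.$$

Here it suffices to check dyadic $u$, and we may take $\lambda\ge1$. Now

$$\hat H^{1/2}-H^{1/2}=\frac2\pi\int_0^\infty u^2\big\{(H+u^2I)^{-1}-(\hat H+u^2I)^{-1}\big\}\,du.$$

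The integrand has norm at most $1$ for all $u$, at most $2\lambda/u$ for $2\lambda\le u\le n$, and at most $n/u^2$ for $u>n$. Integration gives the claim. □

The next lemma follows the martingale embedding method of Eldan, Mikulincer and Zhai (2020), with Lemma 2 in place of their trace estimate.

**LEMMA 3.** *Let $S$ be a sum of at most $n$ independent centered vectors $V_j\in\mathbb R^d$ with $|V_j|\le1$. There is a coupling with $G\sim\mathcal N(0,\operatorname{Cov}S)$ such that $|S-G|_\infty\lesssim1$ w.o.p.*

PROOF. Replacing $V_j$ by its conditional mean on a sufficiently fine finite partition, we may assume that it has finite support. Its law is then a mixture of centered laws on affinely independent sets. Choose such a set at time zero. Run a Brownian motion from $0$ inside its convex hull until it hits a face, continue inside that face, and so on, until a vertex is reached at a time $\tau_j$. The law of the vertex is determined by its mean.

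This represents $V_j=\int_0^\infty P_j(t)\,dB_j(t)$, independently in $j$, where $P_j(t)$ is an orthogonal projection which is nonzero exactly for $t<\tau_j$. The martingale stays in the unit ball. By Itô's formula its conditional expected remaining lifetime is always at most $1$, so $P[\tau_j>2k]\le2^{-k}$.

Put $\hat H_t=\sum_jP_j(t)$ and $H_t=E\hat H_t$. On an enlarged space, $S=\int\hat H_t^{1/2}dB(t)$ for a Brownian motion $B$. The vector $G=\int H_t^{1/2}dB(t)$ is Gaussian with covariance $\operatorname{Cov}S$. Each coordinate of $S-G$ has quadratic variation at most

$$\int_0^\infty\|\hat H_t^{1/2}-H_t^{1/2}\|^2\,dt.$$

The part $t>m$ has negligible expectation. For each $t\le m$, the integrand is at most $n$, and it is $\lesssim1$ w.o.p. by Lemma 2. By Fubini's theorem and Markov's inequality, the integral is $\lesssim1$ w.o.p. The exponential inequality for continuous martingales completes the proof. □

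**LEMMA 4.** *For fixed $\varphi$, the sum $S=\sum_{i=1}^n\{\varphi(\mathbf X_i)-E\varphi(\mathbf X_i)\}$ has a coupling with $G\sim\mathcal N(0,\Gamma)$ such that $|S-n^{1/2}G|_\infty\lesssim1$ w.o.p.*

PROOF. Make $\xi_0,\xi_m,\xi_{2m},\dots$ independent, and keep the conditional law of the path between neighboring points. Up to time $n$, this changes the law by a negligible amount. Apart from fewer than $2m$ terms, $S$ is the sum of $k=\lfloor n/(2m)\rfloor$ block sums $S_j$ of length $2m$.

Given $\mathcal G=\sigma(\xi_0,\xi_{2m},\xi_{4m},\dots)$, the $S_j$ are independent. Since the midpoint of each block is independent of $\mathcal G$,

$$E[S_j\mid\mathcal G]=\chi_1(\xi_{2(j-1)m})+\chi_2(\xi_{2jm}),\qquad|\chi_1|,|\chi_2|\le2m.$$

Apply Lemma 3 conditionally, after rescaling. It approximates $\sum(S_j-E[S_j\mid\mathcal G])$ by $\hat H^{1/2}\gamma$, where $\hat H=\sum\operatorname{Cov}(S_j\mid\mathcal G)$ and $\gamma$ is standard normal and independent of $\mathcal G$. The terms of $\hat H$ are 1-dependent. By Lemma 2 we may replace $\hat H$ by $E\hat H$, at a cost $\lesssim1$ in the maximum norm w.o.p.

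Up to two boundary terms, $\sum E[S_j\mid\mathcal G]$ is the i.i.d. sum $\sum(\chi_1+\chi_2)(\xi_{2jm})$, whose mean is negligible. Lemma 3 couples it with a Gaussian vector, which can be taken independent of $\gamma$.

The sum of the two Gaussian vectors has covariance

$$k\{\operatorname{Cov}S_1+\operatorname{Cov}(S_1,S_2)+\operatorname{Cov}(S_2,S_1)\},$$

which is $2mk\Gamma$ up to a negligible term. Finally, $\|H_1^{1/2}-H_2^{1/2}\|\le\|H_1-H_2\|^{1/2}$ allows us to replace this matrix by $n\Gamma$. □

## 4. Uniform deviations of the block estimates.

We show that $\mathcal D(\Gamma)\lesssim n^{-1/2}$. The difficulty is the supremum over $\Lambda$. We split it into pieces so that those with large norm come from small families.

Fix an admissible $(s,L)$, put $r=s/L$, and let $C\succeq0$ have trace at most $1$. For $a=\frac12,1,2,4,\dots,s$ let $\alpha_a=\max(a/s^2,1/n)$.

**LEMMA 5.** *There are families $\mathcal T_1,\mathcal T_2,\mathcal T_4,\dots,\mathcal T_s$ of matrices with $\#\mathcal T_a\le d^a+1$ and the following properties.*

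(a) *Each $T\in\mathcal T_a$ satisfies $T(C+\alpha_aI)T'=I$ and $\operatorname{tr}TCT'\le2a$. It has at most $2a$ rows, except for the one matrix $T_0=(C+I/s)^{-1/2}\in\mathcal T_s$.*

(b) *For every $\Lambda\in\mathcal A_s$, the matrix $(C+\Lambda)^{-1/2}$ is a sum of $2+\log_2s$ terms $T'B$ with $T\in\bigcup\mathcal T_a$ and $\|B\|\le5$.*

PROOF. Let $J_a$ index the $a$ smallest diagonal entries of $\Lambda$, with $J_{1/2}=\emptyset$. The $j$th smallest entry is at least $j/s^2$, so all entries outside $J_a$ are at least $\alpha_a$. Define the seminorm $q_a$ by

$$q_a(y)^2=y'Cy+\alpha_a\sum_{j\notin J_a}y_j^2.$$

Let $R_ax$ minimize $q_a$ among all vectors which agree with $x$ on $J_a$. The map $R_a$ is linear, has rank at most $a$ and depends on $\Lambda$ only through $J_a$. Also $R_{1/2}=0$.

Suppose $x'(C+\Lambda)x\le1$. Then $q_a(R_ax)\le q_a(x)\le1$. The vector $z_a=x-R_ax$ vanishes on $J_a$, so its norm for the form $C+\alpha_aI$ is at most $2$. We have

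$$x=\sum_{a=1,2,4,\dots,s}(z_{a/2}-z_a)+z_s.$$

Since $\alpha_a\le2\alpha_{a/2}$, the term $z_{a/2}-z_a$ has norm at most $2\sqrt2+2<5$ for $C+\alpha_aI$. It lies in the sum of the ranges of $R_a$ and $R_{a/2}$. This subspace has dimension at most $2a$, and there are at most $d^a$ possibilities for it. For each of them, put into $\mathcal T_a$ one matrix whose rows form a $(C+\alpha_aI)$-orthonormal basis.

The term $z_s$ is represented by $T_0$, for which $\operatorname{tr}T_0CT_0'\le s$. All terms are linear in $x$, which gives (b). □

**LEMMA 6.** *Let $(V_t,\tilde V_t)$ be at most $n$ independent pairs of centered vectors, each vector having norm at most $1$ and covariance $\preceq C$. Partition the indices into windows of size at most $4L$, and let*

$$M=\sum_{t,u\text{ in the same window}}\big(V_t\tilde V_u'-EV_t\tilde V_u'\big).$$

*Then, w.o.p.,*

$$\sup_{\Lambda\in\mathcal A_s}\psi_r\big(n^{-1}(C+\Lambda)^{-1/2}M(C+\Lambda)^{-1/2}\big)\lesssim sn^{-1/2}.$$

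PROOF. Number the indices within each window. Classify the pairs $t\ne u$ by the highest binary digit in which their numbers differ, and by which number is larger. This writes $M$ as its diagonal part $M_0$ plus $O(\log n)$ matrices of the form

$$M_1=\sum_j\Big(\sum_{t\in I_j}V_t\Big)\Big(\sum_{u\in\tilde I_j}\tilde V_u\Big)',$$

where all the sets $I_j,\tilde I_j$ are disjoint and have size at most $4L$. By Lemma 5, subadditivity and (1), it suffices to prove that w.o.p.

$$\psi_r(n^{-1}TM_i\tilde T')\lesssim sn^{-1/2}\quad\text{for all }T\in\mathcal T_a,\ \tilde T\in\mathcal T_b,\quad i=0,1. \tag{2}$$

By transposition we may assume $a\le b$. Lemma 5(a) and $r\le s$ give $\|TB\|_{(r)}\le(2a)^{1/2}\|TB\|$ for every $B$, and similarly for $\tilde T$.

(i) *The diagonal part.* Apply Lemma 1(a) to $(C+\alpha_aI)^{-1/2}M_0(C+\alpha_bI)^{-1/2}$, with $v\le n/\alpha_a$ and $R\le2/\alpha_a$. Since $1/\alpha_a\le\min(n,s^2/a)$, its norm is $\lesssim s(n/a)^{1/2}$ w.o.p. This bounds $\|TM_0\tilde T'\|$ for all $T$ and $\tilde T$ at once. Multiplying by $(2a)^{1/2}$ gives (2).

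(ii) *The first factor of $M_1$.* Write $TM_1\tilde T'=\zeta\eta'$, where $\zeta$ has columns $\sum_{t\in I_j}TV_t$ and $\eta$ has columns $\sum_{u\in\tilde I_j}\tilde T\tilde V_u$. Let $\Theta$ be the smallest number such that

$$\sum_{t\in I_j}V_tV_t'\preceq\Theta(LC+I)\quad\text{for all }j.$$

Define $\tilde\Theta$ in the same way for the second family. By Lemma 1(a), both are $\lesssim1$ w.o.p. and in expectation. Since $La\le s^2$,

$$\max_j\Big\|\sum_{t\in I_j}TV_tV_t'T'\Big\|\le2\Theta s^2/a, \tag{3}$$

and the analogous bound for the second family is $2\tilde\Theta s^2/b$.

The matrix $\zeta$ is a sum of independent matrices, each with one nonzero column $TV_t$. Lemma 1(a) applies with $v\le\max(n,8La)\le8n$ and $R\le n^{1/2}$. Thus $E\|\zeta\|\lesssim n^{1/2}$.

Put $j_0=\lceil s^2/n\rceil$ and apply Lemma 1(b) to $\|\zeta\|_{(j_0)}$, with $z=a\log^2n$. The variable $\mathcal V$ is bounded by (3). This value of $z$ pays for a union bound over $\mathcal T_a$. Hence w.o.p., for all $T\in\mathcal T_a$,

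$$\|\zeta\|_{(j_0)}\lesssim(j_0n)^{1/2}+s\lesssim(j_0n)^{1/2}.$$

Removing the largest $j_0-1$ singular values gives $\zeta=\zeta_1+\zeta_2$ with

$$\operatorname{rank}\zeta_1\le s^2/n,\qquad\|\zeta_2\|^2\lesssim n,\qquad\|\zeta_2\|_{HS}^2\lesssim ns. \tag{4}$$

For $T\ne T_0$, the last bound follows from the second, because there are at most $2s$ rows. For $T_0$, Lemma 1(a) shows that the $j$th column has squared norm $\lesssim s\,\#I_j$ w.o.p.

(iii) *The second factor.* Condition on the first family, and suppose that (4) holds for all $T$. Then $\zeta_2\eta'$ is a sum of independent matrices, one for each $u\in\bigcup\tilde I_j$. In Lemma 1(a) we may take

$$v=\max\big(8Lb\|\zeta_2\|^2,\ 4L\|\zeta_2\|_{HS}^2\big)\lesssim nsL,\qquad R\lesssim s(n/b)^{1/2}.$$

Since $rL=s$, the conditional expectation satisfies

$$E\|\zeta_2\eta'\|_{(r)}\lesssim\min(r,2b)^{1/2}\big\{(nsL)^{1/2}+s(n/b)^{1/2}\big\}\lesssim sn^{1/2}.$$

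Apply Lemma 1(b) to this norm. If $\|K\|_{HS}\le1$, then $\|K'\zeta_2\|_{HS}\le\|\zeta_2\|$. So the analogue of (3) gives

$$\mathcal V\le2\tilde\Theta(s^2/b)\|\zeta_2\|^2\lesssim\tilde\Theta\,ns^2/b.$$

Take $z=b\log^2n$. There are at most $4d^{2b}$ pairs $(T,\tilde T)$, so w.o.p. $\|\zeta_2\eta'\|_{(r)}\lesssim sn^{1/2}$ for all of them. The remaining term $\zeta_1\eta'$ has rank at most $s^2/n$. This proves (2). □

**LEMMA 7.** *With overwhelming probability, $\Gamma\in\mathcal C$ and $\mathcal D(\Gamma)\lesssim n^{-1/2}$.*

PROOF. Let $Q=EY_iY_i'$. Sum $Y_iY_i'$ over one residue class modulo $m$, and call the sum $\hat H$ and its mean $H$. Lemma 1(a), after normalization by $(H+mI)^{-1/2}$, gives $\hat H\succeq H-\frac12(H+mI)$ w.o.p. Adding over the classes yields

$$Q\preceq2\hat Q+m^2I/N\preceq4\hat\Sigma+m^2I/N. \tag{5}$$

Up to a negligible term, $\Gamma\preceq(2m+1)Q$. Also $\operatorname{tr}\Gamma$ is bounded in terms of $\kappa$. Hence $\Gamma\in\mathcal C$.

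In $E\hat\Gamma_L$, the autocovariance at lag $j$ has weight $l^{-1}\sum_if_i\tilde f_{i+j}\in[0,1]$. This weight is $1$ for $|j|\le l$. So $E\hat\Gamma_L-\Gamma$ is negligible.

For the fluctuations we use the decomposition of Gordin and Lifšic (1978). The vector $Y_i$ is a function of a chain $\bar\xi_i$ consisting of two independent copies of the original chain. Put

$$U_i=\sum_{j=1}^mE[Y_{i+j}\mid\bar\xi_i],\qquad D_i=Y_i+U_i-U_{i-1}.$$

Then $|U_i|\le m$ and $\operatorname{Cov}U_i\preceq m^2Q$. Extending the series to infinity changes $U_i$ negligibly in $L_2$, and it makes $D_i$ a martingale difference with covariance $\Gamma$. Therefore $C_0=\operatorname{Cov}D_i+l^{-2}\operatorname{Cov}U_i$ has trace $\lesssim1$. By (5) and $\Lambda\succeq I/n$,

$$C_0+\Lambda\lesssim\Gamma+L^{-2}\hat\Sigma+\Lambda\quad\text{for all }\Lambda\in\mathcal A_s. \tag{6}$$

Summation by parts gives

$$\sum_if_iY_i=\sum_i\{f_iD_i+(f_{i+1}-f_i)U_i\},\qquad|f_{i+1}-f_i|\le1/l,$$

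and likewise for $\tilde f$ and for each shifted block. Let $V_t$ and $\tilde V_t$ collect these summands over the time interval $[tm,(t+1)m)$. They are centered, with norm $\lesssim1$ and covariance $\preceq2m^2C_0$. The matrix $kl\hat\Gamma_L$ is the sum of $V_t\tilde V_u'$ over all $t,u$ in a common period of length $8l$.

Split this sum into nine parts according to $t\equiv i$ and $u\equiv i+\delta\pmod3$, where $i\in\{0,1,2\}$ and $\delta\in\{-1,0,1\}$. Within one part, the pairs $(V_t,\tilde V_{t+\delta})$ depend on time intervals at distance at least $m$. We may make them independent, with negligible changes in probabilities and expectations. The periods define windows of at most $4L$ pairs. No pair has nonzero members in two periods, because the tapers vanish on the last quarter of each period.

After rescaling by a power of $\log n$, Lemma 6 applies with $C$ a multiple of $C_0$ such that $C\preceq C_0$. Since $kl$ is of order $n$, (1) and (6) give the required bound for $(s,L)$. There are only $O(\log^2n)$ admissible pairs. □

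## 5. Coupling of the fitted Gaussian law.

The following lemma is deterministic. It converts the fit in Step 3 into a coupling, without a lower bound on any eigenvalue.

**LEMMA 8.** *If $H_1,H_2\in\mathcal C$ and $\mathcal D(H_1),\mathcal D(H_2)\le\tau$, then there are jointly Gaussian vectors $G_i\sim\mathcal N(0,H_i)$ with*

$$\max_{j\le d}E\big(G_1^{(j)}-G_2^{(j)}\big)^2\lesssim\tau^2+n^{-1}.$$

PROOF. (i) *Reduction to a weighted mean square.* The covariance matrices of jointly Gaussian couplings form a compact convex set, and each coordinate variance of $G_1-G_2$ is affine on it. By the minimax theorem, it suffices to find for each probability vector $\pi$ a coupling which bounds the $\pi$-average of these variances. By continuity we may assume that all $\pi_j>0$.

Put $\Pi=\operatorname{diag}(\pi)$, $R_i=(\Pi^{1/2}H_i\Pi^{1/2})^{1/2}$ and $\Delta=R_1-R_2$. The coupling $G_i=\Pi^{-1/2}R_i\gamma$, with $\gamma$ standard normal, has cost $\|\Delta\|_{HS}^2$.

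Let $\Omega=H_1+H_2$. Let $\omega_j$ be the positive eigenvalues of $\Pi^{1/2}\Omega\Pi^{1/2}$, with orthonormal eigenvectors $v_j$. The vectors $x_j=\omega_j^{-1/2}\Pi^{1/2}v_j$ are $\Omega$-orthonormal. Set $e_{jk}=x_j'(H_1-H_2)x_k$. The matrix $(e_{jk})$ has norm at most $1$, since $-\Omega\preceq H_1-H_2\preceq\Omega$. We claim that

$$\|\Delta\|_{HS}^2\le3\sum_{j,k}e_{jk}^2\min(\omega_j,\omega_k). \tag{7}$$

This is a comparison with the Bures metric [cf. Bhatia, Jain and Lim (2019)].

To prove it, work on the span of the $v_j$, where $S=R_1+R_2$ is positive definite. The matrix $K=2\int_0^\infty e^{-tS}\Delta e^{-tS}dt$ solves $SK+KS=2\Delta$. It has norm at most $1$ because $-S\preceq\Delta\preceq S$. In an eigenbasis of $S$ one sees that $\operatorname{tr}K^2S^2\le2\|\Delta\|_{HS}^2$. From $2(R_1^2-R_2^2)=S\Delta+\Delta S$ and $2(R_1^2+R_2^2)=S^2+\Delta^2$ we obtain, in the basis $(v_j)$,

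$$\sum K_{jk}e_{jk}(\omega_j\omega_k)^{1/2}=\|\Delta\|_{HS}^2,\qquad\sum K_{jk}^2(\omega_j+\omega_k)\le3\|\Delta\|_{HS}^2.$$

The Cauchy–Schwarz inequality gives (7).

(ii) *The relevant directions.* For a power of two $s\ge1$, let $\mathcal S$ be the span of the $x_j$ with $\omega_j\ge s^{-2}$. Let $e(s)^2$ be the sum of $e_{jk}^2$ over these indices. It can be computed in any $\Omega$-orthonormal basis of $\mathcal S$. With $\lambda_j=1/(s^2\pi_j)$,

$$\sum_j\lambda_jy_j^2\le y'\Omega y,\qquad y\in\mathcal S. \tag{8}$$

Consider the subspace of $\mathcal S$ on which all coordinates with $\Omega_{jj}>\lambda_j$ vanish. By (8) and a comparison of traces, its dimension is at most the sum of $\Omega_{jj}/\lambda_j$ over the other coordinates. Hence

$$e(s)^2\le\dim\mathcal S\le\sum_j\min(1,\Omega_{jj}/\lambda_j)\le s\sum_j(\pi_j\Omega_{jj})^{1/2}\le(2m)^{1/2}s. \tag{9}$$

(iii) *Assigning block lengths.* Suppose $s\le n$, and let $\Lambda=\operatorname{diag}(\max(\lambda_j,1/n))\in\mathcal A_s$. Since $\sum\pi_j=1$ and $\sum(\pi_j\hat\Sigma_{jj})^{1/2}\le1$,

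$$\#\{j:\lambda_j<1/n\}<s^2/n,\qquad\#\{j:\lambda_j<L^{-2}\hat\Sigma_{jj}\}<s/L. \tag{10}$$

For admissible $(s,L)$, let $\mathcal S_L$ consist of the vectors in $\mathcal S$ which vanish on both sets in (10). These spaces increase with $L$. Choose an $\Omega$-orthonormal basis of $\mathcal S$ adapted to them, and let $E_L$ be the matrix of the form $H_1-H_2$ on $\mathcal S_L$.

By (8), every $y\in\mathcal S_L$ satisfies

$$y'(H_i+L^{-2}\hat\Sigma+\Lambda)y\le3y'\Omega y,\qquad i=1,2.$$

Write $H_1-H_2=(\hat\Gamma_L-H_2)-(\hat\Gamma_L-H_1)$. As $\|E_L\|\le1$, the hypothesis and (1) give

$$\|E_L\|_{(s/L)}=\psi_{s/L}(E_L)\le6\tau s. \tag{11}$$

We now add up the entries in three groups.

- By (9) and (11), $\|E_1\|_{HS}^2\lesssim\tau^2s^2$.
- In passing from $E_{L/2}$ to $E_L$, we add at most $2s/L$ rows and as many columns, by (10). Their squared entries sum to at most $2\|E_L\|_{(2s/L)}^2\le4(6\tau s)^2$.
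- The largest admissible $L$ either equals $s$ or exceeds $n/(2s)$. In both cases (10) shows that $\mathcal S_L$ has codimension at most $3s^2/n$ in $\mathcal S$. Each remaining row and column has norm at most $1$.

Consequently,

$$e(s)^2\lesssim s^2(\tau^2+n^{-1}),\qquad s\le n. \tag{12}$$

Finally, group the terms in (7) by the dyadic size of $\min(\omega_j,\omega_k)$, which is at most $2m$. Using (12) for $s\le n$ and (9) for $s>n$,

$$\|\Delta\|_{HS}^2\le6m\,e(1)^2+12\sum_{s=2,4,8,\dots}s^{-2}e(s)^2\lesssim\tau^2+n^{-1}.\qquad□$$

PROOF OF THEOREM 1. Divide each marginal quantile scale into intervals of length of order $m^2/n$. By considering every $m$th observation of the first segment, we see that w.o.p. each interval contains a grid point. So every cell has marginal probability $\lesssim1/n$. Fix such a grid.

By the binomial tail bound in each residue class modulo $m$, an independent stretch of at most $n$ observations has $\lesssim1$ values in every cell w.o.p. This applies to the third and fifth segments. It also applies to a fresh sample, which we use to realize $W_n$.

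Let $\lfloor\mathbf t\rfloor$ denote $\mathbf t$ with each coordinate rounded down to the grid or to $-\infty$. Then w.o.p.

$$\sup_{\mathbf t}|W_n(\mathbf t)-W_n(\lfloor\mathbf t\rfloor)|\lesssim n^{-1/2}. \tag{13}$$

Fix data for which the cell counts are as above and the conclusion of Lemma 7 holds. Since $\hat\Gamma\in\mathcal C$, the vector $(w_i)$ has covariance $\preceq m^4I$. Hence (13) holds also for $W_n^*$, with overwhelming conditional probability. Moreover,

$$G^*-N^{-1/2}\sum_iw_iY_i=N^{-1}(\hat Q+I/N)^{-1}G^*$$

has covariance $\preceq m^4I/N$.

We have $\mathcal D(\hat\Gamma)\le\mathcal D(\Gamma)\lesssim n^{-1/2}$. Lemma 8 and the Gaussian tail bound couple $G^*$ with $G\sim\mathcal N(0,\Gamma)$ so that $|G^*-G|_\infty\lesssim n^{-1/2}$ w.o.p. Glue this to the coupling of Lemma 4 for the fresh sample. We obtain

$$\Big|N^{-1/2}\sum_iw_iY_i-n^{-1/2}S\Big|_\infty\lesssim n^{-1/2}\quad\text{w.o.p.}$$

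At a grid point, $W_n^*-W_n$ is $\nu$ times a sum of at most $\nu$ coordinates of this vector. Together with (13), this proves the first assertion. The second follows from the Borel–Cantelli lemma. □

## 6. Bootstrapping confidence bands and smooth functionals.

The rate in Theorem 1 carries over to the usual applications of the bootstrapped process.

**THEOREM 2.** *Fix a sequence in $\mathcal M(p,\kappa)$. The following hold with some $c=c(p)$.*

(a) *Suppose that $1_{[\mathbf X_i\le\mathbf t]}$ has positive long-run variance for at least one $\mathbf t$. Let $0<\alpha<1$, and let $\hat q$ be the conditional $(1-\alpha)$-quantile of $\|W_n^*\|_\infty$. Then*

$$P\big[\|F_n-F\|_\infty\le n^{-1/2}\hat q\big]=1-\alpha+O(n^{-1/2}\log^cn).$$

(b) *Let $T$ be a measurable real functional of distribution functions of signed measures. Suppose that, for some sup-norm bounded linear functional $\dot T$,*

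$$T(H)-T(F)=\dot T(H-F)+O(\|H-F\|_\infty^2)\quad\text{as }\|H-F\|_\infty\to0.$$

*Put $F_n^*=F_n+n^{-1/2}W_n^*$. Then the Prokhorov distance between the conditional law of $n^{1/2}\{T(F_n^*)-T(F_n)\}$ and the law of $n^{1/2}\{T(F_n)-T(F)\}$ is $O(n^{-1/2}\log^cn)$ almost surely. The exceptional set does not depend on $T$.*

PROOF. (a) Let $\Psi_n$ be the distribution function of $\|W_n\|_\infty$. By the central limit theorem at $\mathbf t$, there is $x_0>0$ with $\limsup\Psi_n(2x_0)<1-\alpha$.

The proof of Theorem 1 couples $\|W_n\|_\infty$, with error $\lesssim n^{-1/2}$, to the maximum absolute value of at most $(n+1)^p$ centered Gaussian variables. Those with standard deviation below $x_0/\log n$ stay below $x_0/2$ w.o.p. To the others and their negatives we apply Nazarov's inequality [Chernozhukov, Chetverikov and Kato (2017), Lemma A.1]. It states that the maximum of $k\ge2$ centered, jointly Gaussian variables with standard deviations at least $\sigma$ falls into an interval of length $\delta$ with probability at most $\mathrm{const.}\,\delta(\log k)^{1/2}/\sigma$.

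Hence $\Psi_n(x+\delta)-\Psi_n(x-\delta)\lesssim n^{-1/2}$ for $x\ge x_0$ and $\delta\lesssim n^{-1/2}$, once $n$ is large. By Theorem 1, outside an event of probability $n^{-2}$,

$$\sup_{x\ge x_0}\big|P^*[\|W_n^*\|_\infty\le x]-\Psi_n(x)\big|\le\varepsilon_n\lesssim n^{-1/2}.$$

So $\hat q$ lies between the $(1-\alpha\pm2\varepsilon_n)$-quantiles of $\Psi_n$. The jumps of $\Psi_n$ in this range are $\lesssim n^{-1/2}$, and (a) follows.

(b) Lemma 4 and (13) give $\|W_n\|_\infty\lesssim1$ w.o.p. By Theorem 1, almost surely for large $n$, the same bound holds for $W_n^*$ with conditional probability $1-O(n^{-2})$. On these events the two statistics differ from $\dot T(W_n^*)$ and $\dot T(W_n)$, respectively, by $O(n^{-1/2}\log^cn)$. Now apply $\dot T$ to the coupling in Theorem 1. □

## REFERENCES

BERTAIL, P. and CLÉMENÇON, S. (2006). Regenerative block bootstrap for Markov chains. *Bernoulli* **12** 689–712.

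BHATIA, R., JAIN, T. and LIM, Y. (2019). On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* **37** 165–191.

BOUCHERON, S., LUGOSI, G. and MASSART, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

BÜCHER, A. and KOJADINOVIC, I. (2016). A dependent multiplier bootstrap for the sequential empirical copula process under strong mixing. *Bernoulli* **22** 927–968.

BÜHLMANN, P. (1994). Blockwise bootstrapped empirical process for stationary sequences. *Ann. Statist.* **22** 995–1012.

BÜHLMANN, P. (1997). Sieve bootstrap for time series. *Bernoulli* **3** 123–148.

CATTANEO, M. D., MASINI, R. P. and UNDERWOOD, W. G. (2026). Higher-order Yurinskii coupling. arXiv:2611.41795.

CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2017). Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **45** 2309–2352.

CSÖRGŐ, M., HORVÁTH, L. and KOKOSZKA, P. (2000). Approximation for bootstrapped empirical processes. *Proc. Amer. Math. Soc.* **128** 2457–2464.

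ELDAN, R., MIKULINCER, D. and ZHAI, A. (2020). The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* **48** 2494–2524.

GORDIN, M. I. and LIFŠIC, B. A. (1978). The central limit theorem for stationary Markov processes. *Soviet Math. Dokl.* **19** 392–394.

HÄRDLE, W., HOROWITZ, J. and KREISS, J.-P. (2003). Bootstrap methods for time series. *Internat. Statist. Rev.* **71** 435–459.

HOROWITZ, J. L. (2003). Bootstrap methods for Markov processes. *Econometrica* **71** 1049–1082.

KÜNSCH, H. R. (1989). The jackknife and the bootstrap for general stationary observations. *Ann. Statist.* **17** 1217–1241.

LEPSKI, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

MOKKADEM, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* **29** 309–315.

NAIK-NIMBALKAR, U. V. and RAJARSHI, M. B. (1994). Validity of blockwise bootstrap for empirical processes with stationary observations. *Ann. Statist.* **22** 980–994.

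NORDMAN, D. J. (2009). A note on the stationary bootstrap's variance. *Ann. Statist.* **37** 359–370.

NORDMAN, D. J. and LAHIRI, S. N. (2014). Convergence rates of empirical block length selectors for block bootstrap. *Bernoulli* **20** 958–978.

NUMMELIN, E. and TUOMINEN, P. (1982). Geometric ergodicity of Harris recurrent Markov chains with applications to renewal theory. *Stochastic Process. Appl.* **12** 187–202.

PANCHENKO, D. (2003). Symmetrization approach to concentration inequalities for empirical processes. *Ann. Probab.* **31** 2068–2081.

PAPARODITIS, E. and POLITIS, D. N. (2001). Tapered block bootstrap. *Biometrika* **88** 1105–1119.

PELIGRAD, M. (1998). On the blockwise bootstrap for empirical processes for stationary sequences. *Ann. Probab.* **26** 877–901.

POLITIS, D. N. (2011). Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. *Econometric Theory* **27** 703–744.

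POLITIS, D. N. and ROMANO, J. P. (1995). Bias-corrected nonparametric spectral estimation. *J. Time Ser. Anal.* **16** 67–103.

RADULOVIĆ, D. (1996). The bootstrap for empirical processes based on stationary observations. *Stochastic Process. Appl.* **65** 259–279.

SHAO, X. (2010). The dependent wild bootstrap. *J. Amer. Statist. Assoc.* **105** 218–235.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.
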